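# Saturation of two-scale kernel density estimators with an adaptive scale

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-scale density estimator combines kernel estimators with bandwidths $h$ and $ah$. Yu et al. (2022) proposed keeping $h$ global while the scale $a>1$ varies with the point of estimation. We ask how small the integrated squared error can be when both parameters may depend on the sample and even on the true density. We work with a class of nonnegative kernels containing the Gaussian and Laplace kernels. For bandwidths tending to zero, no tuning beats the order $n^{-8/9}$ at any density of Hölder smoothness $\beta\ge4$. Less smooth densities can do better. For each $3\le\beta<4$ we construct a density at which a sample-dependent scale attains $n^{-(\beta+4)/(2\beta+1)}$ up to a logarithmic factor, which is nearly the parametric rate when $\beta=3$. For $3<\beta<4$ no density of smoothness $\beta$ admits a faster rate. This is proved for all bandwidths with the Laplace kernel, and for bandwidths $O(n^{-1/(2\beta+1)})$ with every kernel in the class.

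**Keywords** Bias reduction · Kernel density estimation · Maximum principle · Saturation · Tuning parameter selection

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. With $K_h(u)=K(u/h)/h$, the kernel density estimator is
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
Schucany and Sommers (1977) removed its $h^2$ bias term by forming
$$\hat f_{a,h}(x)=\frac{a^2\hat f_h(x)-\hat f_{ah}(x)}{a^2-1},\qquad a>1. \tag{1}$$
See also Wand and Schucany (1990) and Jones and Foster (1993). For fixed $a$, this estimator uses a kernel of order four and therefore *saturates*. Its minimal mean integrated squared error (MISE) has exact order $n^{-8/9}$ at every density with a continuous, square integrable fourth derivative (Chacón et al., 2007, Theorem 1).

Local tuning can behave differently. Terrell and Scott (1992) analysed the balloon estimator, whose bandwidth depends on $x$. Hazelton (1998) and Sain and Scott (2002) showed that its bias can be made exactly zero at suitable points. Devroye and Lugosi (2000) proved that no data-based local bandwidth matches the best one in $L_1$, up to a constant, for all densities. Their theorem compares selectors with an oracle. It does not say how well the oracle does at a given density.

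Yu et al. (2022) applied local tuning to (1), using a global $h$ and a scale $a_x>1$ estimated separately at each $x$. This paper studies how far any such procedure can go. Classical saturation results do not settle the question, because a random scale can cancel both the bias and the stochastic error.

We show that, for small bandwidths, $n^{-8/9}$ remains a barrier at every density of smoothness at least four. In particular, it holds throughout the smoothness classes assumed by Yu et al. (2022). The barrier fails below smoothness four, where the exponent
$$\rho(\beta)=\frac{\beta+4}{2\beta+1},\qquad 3\le\beta\le4,$$
takes its place. This exponent decreases from $1$ to $8/9$. We prove that it is attained up to logarithms, and that for $\beta>3$ it cannot be improved with the Laplace kernel. For other kernels and $3<\beta<4$, our matching bound restricts the bandwidth. We know of no earlier result of either kind for (1).

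The lower bounds adapt the contact set and barrier arguments behind the Alexandrov–Bakelman–Pucci maximum principle (Caffarelli and Cabré, 1995). The examples make the contact set a Cantor set. A random prototype of such a thin contact set appears in Sinai (1992).

Section 2 defines the oracle and states the lower bounds. Section 3 gives the examples, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Two-scale kernel density estimator: limits of tuning

As in Tsybakov (2008), $f\in\Sigma(\beta,L)$ means that $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$ on $\mathbb R$, where $l$ is the largest integer strictly below $\beta$. Let $\Sigma(\beta)$ be the set of probability densities that lie in $\Sigma(\beta,L)$ for some $L$. We assume throughout:

(A1) $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$.

(A2) $K$ is twice continuously differentiable on $(0,\infty)$, and $|K^{(j)}(u)|\le Ce^{-cu}$ for $u>0$ and $j=0,1,2$.

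The Gaussian, logistic and triweight kernels qualify, as does the Laplace kernel $e^{-|u|}/2$. Write $\mu_j=\int u^jK(u)\,du$. Positive constants $c,C$ may depend on $f$, $K$ and other fixed parameters, but never on $n,h,a,x$.

### 2.1 The oracle scale

Extend (1) by continuity to $a\in[1,\infty]$, so that $\hat f_{\infty,h}=\hat f_h$. Define
$$\Delta_h(x)=\min_{1\le a\le\infty}|\hat f_{a,h}(x)-f(x)|,\qquad \mathcal E_n(h)=\int\Delta_h(x)^2\,dx .$$
Every procedure $\hat f_{\hat a_x,\hat h}$ has integrated squared error at least $\mathcal E_n(\hat h)$, however its parameters are chosen. Conversely, a statistic can approach this oracle whenever a good pilot estimator is available.

**Proposition 1.** *Let $\tilde f$ be any estimator, and let $\hat a_x$ be the smallest minimizer of $|\hat f_{a,h}(x)-\tilde f(x)|$ over $a\in[1,\infty]$. Then*
$$\int\{\hat f_{\hat a_x,h}(x)-f(x)\}^2dx\le\mathcal E_n(h)+\int(\tilde f-f)^2 .$$

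We shall use an exact formula for the bias $B_{a,h}(x)=\mathrm E\hat f_{a,h}(x)-f(x)$. For $f\in\Sigma(\beta)$ with $\beta>2$, put
$$g=f'',\qquad D(x,z)=g(x+z)+g(x-z)-2g(x),\qquad M(u)=\int_u^\infty(v-u)K(v)\,dv .$$
Taylor's formula with integral remainder gives
$$\psi_x(b):=\frac{K_b*f(x)-f(x)}{b^2}-\frac{\mu_2}{2}g(x)=\int_0^\infty M(u)D(x,bu)\,du, \tag{2}$$
with $\psi_x(\infty)=-\mu_2g(x)/2$. Therefore
$$B_{a,h}(x)=\frac{a^2h^2}{a^2-1}\{\psi_x(h)-\psi_x(ah)\},\qquad 1<a\le\infty. \tag{3}$$

### 2.2 Lower bounds for all choices of $(a_x,h)$

**Theorem 1.** *Suppose $f\in\Sigma(\beta)$ with $\beta\ge4$. There are $c,h_0>0$ such that*
$$\mathrm P\Big\{\inf_{0<h\le h_0}\mathcal E_n(h)\ge cn^{-8/9}\Big\}\to1 .$$

*Remark 1:* Theorem 1 covers every scale selector, together with every bandwidth selector that tends to zero in probability. It is thus independent of the mean squared error expansion in Yu et al. (2022, Proposition 1). That expansion treats the covariance of $\hat f_h(x)$ and $\hat f_{ah}(x)$ as $O(1/n)$, although for fixed $a$ and $f(x)>0$ it has order $1/(nh)$.

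Let $r_n=n^{-1/(2\beta+1)}$, so that $n^{-\rho(\beta)}=r_n^{\beta+4}$.

**Theorem 2.** *Suppose $f\in\Sigma(\beta)$.*

*(i) If $3<\beta\le4$, then for each $\Gamma>0$ there is $c>0$ such that*
$$\mathrm P\Big\{\inf_{0<h\le\Gamma r_n}\mathcal E_n(h)\ge cn^{-\rho(\beta)}\Big\}\to1 .$$

*(ii) If $3<\beta\le4$ and $K$ is the Laplace kernel, the same holds with the infimum over all $h>0$.*

*(iii) If $\beta=3$ and $K$ is the Laplace kernel, then $\inf_{h>0}\mathrm E\,\mathcal E_n(h)\ge c/n$ for large $n$.*

For the Laplace kernel, the faster rates require the tuning to depend on the sample. Knowing $f$ is not enough.

**Proposition 2.** *Let $K$ be the Laplace kernel and $f\in\Sigma(\beta)$ with $\beta>2$. For large $n$, every nonrandom $h>0$ and every nonrandom measurable function $a_x\in[1,\infty]$ give $\mathrm{MISE}(\hat f_{a_x,h})\ge cn^{-8/9}$.*

## 3 Examples

Suppose that $f\in\Sigma(5)$ and $f''(x)f^{(4)}(x)>0$. Then $\psi_x(b)$ has opposite signs for small $b$ and for $b=\infty$. By (3), the bias takes values of both signs and of order $h^2$ as $a$ varies. If $h\to0$ and $nh^5\to\infty$, these values dominate the stochastic error. Hence $\Delta_h(x)=0$ with probability tending to one. For the standard normal density this occurs when $3-\sqrt6<x^2<1$ or $x^2>3+\sqrt6$.

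A smooth, compactly supported density cannot satisfy $f''f^{(4)}>0$ almost everywhere on its support, since $\int f''f^{(4)}=-\int(f''')^2$. The following densities do satisfy it, because their fourth derivative has a singular part.

Fix $3\le\beta<4$ and let $\alpha=\beta-3$. If $\alpha>0$, let $E_0$ be the symmetric Cantor set obtained from $[-1/4,1/4]$ with contraction ratio $2^{-1/\alpha}$, and let $\nu$ be its natural probability measure. If $\alpha=0$, let $E_0=\{0\}$ and let $\nu$ be the unit mass at zero. Put
$$E=(E_0\cup\{-1,1\})+\{-2,0,2\},\qquad d(x)=\operatorname{dist}(x,E),\qquad \ell(x)=\log\{1/d(x)\}.$$
On $[-1,1]\setminus E$ set $w=d^{\alpha-1}\ell^{-2}$, which is integrable (see the Appendix). Multiply $w$ on $\{3/4\le|x|\le1\}$ by a constant at least one, so that this set carries more than half of $\int w$. Set $w=0$ elsewhere, and define
$$\sigma(dy)=w(y)\,dy-\Big(\int w\Big)\nu(dy),\qquad \chi(x)=\int(y-x)_+\,\sigma(dy),$$
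$$f_\beta(x)\ \propto\ \int\chi(x-y)(2-|y|)_+\,dy .$$

**Theorem 3.** *For $3\le\beta<4$, the normalized function $f_\beta$ is a symmetric density in $\Sigma(\beta)$ with support $[-3,3]$. For every kernel satisfying (A1) and (A2), sampling from $f_\beta$ gives*
$$\mathrm E\,\mathcal E_n(r_n)\le Cn^{-\rho(\beta)}(\log n)^5 .$$

*Remark 2:* A statistic attains this bound on the whole location family $f_\beta(\cdot-\theta)$. Apply Proposition 1 with $\tilde f=f_\beta(\cdot-\bar X)$, whose MISE is $O(1/n)$. This is a form of superefficiency. It cannot hold uniformly over a Hölder ball, where the minimax rate is $n^{-2\beta/(2\beta+1)}$.

A fixed scale attains $n^{-8/9}$ at the normal density. Together with Theorems 2 and 3, this gives the following.

**Corollary 1.** *Let $K$ be the Laplace kernel and $\beta>3$. The supremum of the exponents $s$ such that $\inf_{h>0}\mathcal E_n(h)=O_p(n^{-s})$ for some $f\in\Sigma(\beta)$ equals $\rho(\min\{\beta,4\})$.*

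## 4 Discussions

For our kernels, vanishing bandwidths and the smoothness assumed by Yu et al. (2022), a better scale selector can improve the constant but never the rate. This conclusion uses both a global bandwidth and the constraint $a_x\ge1$. Since $h$ is shared by all points, that constraint cannot be removed by exchanging the two bandwidths.

We have not proved Theorem 2(ii) for the Gaussian kernel. Our argument uses the identity (7) below, which writes the Laplace bias as a function minus an average of that function. We also leave open the necessity of a logarithmic factor in Theorem 3, lower bounds for random scales when $\beta<3$, and the multivariate case.

## 5 Appendix: Technical Lemmas and Proofs

Let $f\in\Sigma(\beta)$ with $\beta>2$. Comparing $f$ with its Taylor polynomial on $[x,x+t]$ gives
$$|f^{(j)}(x)|\le C\Big(t^{-j-1}\int_x^{x+t}f+t^{\beta-j}\Big),\qquad j<\beta .$$
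These derivatives are therefore bounded and vanish at infinity, and the classes $\Sigma(\beta)$ decrease in $\beta$. As $f$ is not convex, $A=-\min g$ is positive. Let
$$J=\{x:g(x)<-A/2\},$$
and choose $R$ so that $|g|\le A/4$ outside $[-R,R]$. The set $J$ is open and contained in $[-R,R]$. Since $g\ge0$ at every zero of $f$, we have $f\ge c$ on a neighbourhood of $\bar J$.

Let $W_a=(a^2K-K_a)/(a^2-1)$ be the kernel of (1), and write
$$N_{a,h}=\hat f_{a,h}-\mathrm E\hat f_{a,h},\qquad \bar N_h=\sup_aN_{a,h},\qquad e_h=\big(-\sup_aB_{a,h}\big)_+,\qquad \lambda=(nh)^{-1/2}.$$
Let $F_n$ and $F$ be the empirical and true distribution functions.

**Lemma 1.** *Uniformly in $a,a'\in[1,\infty]$,*
$$|W_a(u)|\le\Lambda(u):=C(1+|u|)^{-3},\qquad W_a\le\tfrac32K,\qquad \langle W_a,K\rangle\ge\|K\|_2^2,$$
$$\|W_a-W_{a'}\|_2\le C\Big|\frac1a-\frac1{a'}\Big|,\qquad |\partial_h\hat f_{a,h}|\le\frac C{h^2},\qquad |N_{a,h}|\le\frac Ch\|F_n-F\|_\infty .$$
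*If $f\in\Sigma(\beta)$ with $3\le\beta\le4$, then*
$$|D(x,z)|\le C|z|^{\beta-2},\qquad |\psi_x(b)|\le Cb^{\beta-2},\qquad \sup_{a\le2}|B_{a,h}(x)|\le Ch^\beta. \tag{4}$$

*Proof.* Let $V=(3K+uK')/2$. It is Lipschitz, and $V$ and $V'$ decay exponentially. Since $\partial_s(s^{-2}K_s)=-2s^{-3}V_s$,
$$W_a=\frac{2a^2}{a^2-1}\int_1^aV_s\,s^{-3}ds,\qquad \partial_aW_a=\frac{2(V_a-W_a)}{a(a^2-1)}.$$
Thus $W_a$ is an average of the dilations $V_s$, $1\le s\le a$. This gives the bound on $\partial_h\hat f_{a,h}$. It also gives $\int|W_a'|\le C$, and integration by parts then bounds $N_{a,h}$. Moreover $\|V_a-W_a\|_2\le C\min(a-1,1)$, so $\|\partial_aW_a\|_2\le Ca^{-3}$.

For $a\le2$ we have $|W_a(u)|\le Ce^{-c|u|}$. For $a\ge2$ we have $|W_a(u)|\le\frac43\{K(u)+a^{-3}K(u/a)\}$. These give $\Lambda$. The inequalities $K_a\ge K/a$ and $\langle K_a,K\rangle\le\|K\|_2^2$ give the other two bounds in the first line.

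Finally, (4) follows from (2) and Taylor's formula, since $W_a$ has mass one and vanishing moments of orders one to three. □

**Lemma 2.** *Let $f\in\Sigma(\beta)$ with $3<\beta\le4$, and let $p_0=A/(24R)$. For each $|p|\le p_0$ there is a point $y_p$ with $g(y_p)\le-3A/4$ and $g'(y_p)=p$, such that*
$$D(x,z)\ge-C|x-y_p|^{\beta-2}\qquad\text{for all }x\in J,\ z\in\mathbb R. \tag{5}$$

*Proof.* Let $y_p$ minimize $g(y)-py$ on $[-3R,3R]$. Then $g(y_p)\le-A+6Rp_0=-3A/4$. Hence $y_p$ is an interior point and $g'(y_p)=p$. For $x\in J$ and $|z|\le2R$, minimality gives
$$D(x,z)\ge-2\{g(x)-g(y_p)-p(x-y_p)\}\ge-C|x-y_p|^{\beta-2}.$$
For $|z|>2R$, both $x\pm z$ lie outside $[-R,R]$, so $D(x,z)\ge A/2$. □

The next lemma shows that a fixed amount of bias survives every choice of scale.

**Lemma 3.** *Suppose that either (a) $f\in\Sigma(4)$, or (b) $K$ is the Laplace kernel and $f\in\Sigma(\beta)$ with $\beta>2$. Then there are $c,h_0>0$ with*
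$$\int_Je_h(x)\,dx\ge ch^4,\qquad 0<h\le h_0. \tag{6}$$
*In case (b), for every $h\ge h_0$ we also have $e_h\ge c$ on some interval of length $c$.*

*Proof.* (a) Let $S=\{x\in J:D(x,z)\ge0\text{ for all }z\}$. By Lemma 2, $g'(S)\supset[-p_0,p_0]$. Since $g'$ is Lipschitz, $\int_S|g''|\ge2p_0$. So the set $S_0$ of points of $S$ at which $g''$ exists and is nonzero has positive measure.

Fix $x\in S_0$. As $D(x,\cdot)\ge0$, we have $\gamma:=\mu_4g''(x)/24>0$. By (2) and dominated convergence, $\psi_x(b)/b^2\to\gamma$ as $b\to0$. Also $\psi_x$ is continuous and strictly positive on $(0,\infty]$. For small $h$, therefore,
$$\psi_x(h)\le2\gamma h^2,\qquad \inf_{b\ge2h}\psi_x(b)\ge3\gamma h^2 .$$
By (3), $B_{a,h}(x)\le-\gamma h^4$ for all $a\ge2$.

For $a\le2$, a fourth order Taylor expansion at $x$ gives $B_{a,h}(x)=-a^2\gamma h^4+o(h^4)$ uniformly in $a$. Hence $\liminf_{h\to0}h^{-4}e_h(x)>0$ on $S_0$, and Fatou's lemma proves (6).

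(b) The Laplace kernel satisfies $K_b*\phi-\phi=b^2K_b*\phi''$. Taking Fourier transforms also shows that $W_a=K+K_a-K*K_a$. Consequently
$$B_{a,h}=u_h-K_{ah}*u_h,\qquad u_h:=K_h*f-f=h^2G,\qquad G:=K_h*g. \tag{7}$$
So $e_h=h^2\eta$, where
$$\eta=\Big(\inf_{b\ge h}K_b*G-G\Big)_+$$
is continuous. Choose $h_0$ so that $\|G-g\|_\infty\le A/8$ for $h\le h_0$. Taking $b=h$ shows that $\eta\le A/8$ for such $h$. Put
$$b_0=\max\{h_0,(8\|f\|_\infty/A)^{1/2}\},\qquad \bar\eta=\eta1_J,\qquad m=h^{-2}\int\bar\eta .$$
It suffices to show that $m(R+b_0/2)\ge A/8$. Suppose not, and consider
$$U(y)=G(y)+\bar\eta(y)-\frac1{2h^2}\int|y-t|\,\bar\eta(t)\,dt .$$
This function is lower semicontinuous, so it has a minimizer $x$ on $[-R,R]$. Evaluating $U$ at a minimizer of $g$ gives $U(x)\le-3A/4$. For $y\notin J$, it follows that
$$U(y)-U(x)\ge A/8-m(|y|+R)/2 .$$
The right side is positive on $[-R,R]$, so $x\in J$. Under the density $K_b(x-\cdot)$, the conditional mean of $|y|$ given $|y|>R$ is $R+b$. Hence, for $b\le b_0$,
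$$K_b*U(x)-U(x)\ge\{A/8-m(R+b/2)\}\int_{|y|>R}K_b(x-y)\,dy>0 .$$
On the other hand, $K_b*|\cdot|-|\cdot|=2b^2K_b$ gives
$$K_b*U(x)-U(x)=K_b*G(x)-G(x)-\eta(x)+(1-b^2/h^2)\,K_b*\bar\eta(x).$$
The last term is nonpositive for $b\ge h$. Thus $K_b*G(x)-G(x)>\eta(x)$ throughout the compact interval $h\le b\le b_0$.

For $b\ge b_0$ we have $|K_b*G|\le\|f\|_\infty/b^2\le A/8$ and $G(x)\le-3A/8$. So $K_b*G(x)-G(x)\ge A/4>\eta(x)$. The infimum over all $b\ge h$ therefore exceeds $\eta(x)$, contrary to the definition of $\eta$. This proves (6).

Now let $h\ge h_0$. At a mode of $f$, $u_h$ is negative, continuous in $h$, and has a negative limit as $h\to\infty$. So $\min u_h\le-c_1$ for some $c_1>0$ independent of $h$. Since $\|u_h\|_1\le2$, the set $\{u_h\le-c_1/2\}$ has measure at most $4/c_1$. At a minimizer of $u_h$, and for every $b\ge h_0$, we obtain
$$K_b*u_h-u_h\ge\tfrac12c_1e^{-2/(c_1h_0)} .$$
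The functions $K_b*u_h-u_h$ are uniformly Lipschitz, so (7) gives the last assertion. □

The next two lemmas assume $f\in\Sigma(\beta)$ with $\beta>2$.

**Lemma 4.** *For each $\kappa>0$ there are $\pi_0,\varepsilon,c\in(0,1)$ with the following property. If $(\varepsilon n)^{-1}\le h\le\varepsilon$, then*
$$\mathrm P\{\bar N_h(x)\le-(\kappa+1)\lambda\}\ge2\pi_0,\qquad x\in J, \tag{8}$$
*and for every nonrandom measurable $\omega:J\to[0,1]$,*
$$\mathrm P\Big\{\int_J\omega\,1\{\bar N_h\le-\kappa\lambda\}<\pi_0\int_J\omega\Big\}\le\exp\Big(-\frac ch\int_J\omega\Big). \tag{9}$$

*Proof.* Take any sequences with $h\to0$, $nh\to\infty$ and $x_n\to x\in\bar J$. Regard $Z_n(a)=N_{a,h}(x_n)/\lambda$ as a process indexed by $1/a\in[0,1]$. Lemma 1 gives
$$\mathrm E|Z_n(a)-Z_n(a')|^2\le C|1/a-1/a'|^2 .$$
By Kolmogorov's tightness criterion and Lindeberg's theorem, $Z_n$ converges weakly in $C[0,1]$. The limit is a centred Gaussian process $Z$ with covariance $f(x)\langle W_a,W_{a'}\rangle$.

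Write $Z(a)=c_aZ(\infty)+Z^\perp(a)$, where $c_a=\langle W_a,K\rangle/\|K\|_2^2\ge1$. The process $Z^\perp$ is almost surely bounded and independent of the nondegenerate normal variable $Z(\infty)$. Therefore $\mathrm P\{\sup_aZ(a)<-\kappa-1\}>0$. If (8) failed for every choice of $\pi_0$ and $\varepsilon$, some such sequence would contradict the portmanteau theorem.

Next choose a 1-Lipschitz function $\phi$ with $1_{(-\infty,-\kappa-1]}\le\phi\le1_{(-\infty,-\kappa]}$, and let $T=\int_J\omega\,\phi(\bar N_h/\lambda)$. By (8), $\mathrm ET\ge2\pi_0\int\omega$. Replacing $X_i$ by $X_i'$ changes $T$ by at most $q(X_i)+q(X_i')$, where $q=(n\lambda)^{-1}\omega*\Lambda_h$. Since $nh\ge1$, Young's inequality gives
$$\|q\|_\infty\le Ch,\qquad n\,\mathrm Eq(X_1)^2\le Ch\int\omega .$$
The Doob martingale of $T$ thus has increments bounded by $Ch$ and predictable quadratic variation at most $Ch\int\omega$.

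For a martingale with increments bounded by $b$ and predictable quadratic variation at most $v$, a deviation below $-t$ has probability at most $\exp\{-t^2/(2v+2bt)\}$ (Freedman, 1975). Taking $t=\pi_0\int\omega$ proves (9). □

**Lemma 5.** *For each fixed $H>0$, $\mathrm P\{\inf_{0<h\le H/n}\mathcal E_n(h)\ge cn^{-1/4}\}\to1$.*

*Proof.* Let $t=\log n/(12n\|f\|_\infty)$. Choose at least $c/t$ disjoint intervals of length $3t$ in $J$. For large $n$, each contains no observation with probability at least $n^{-1/4}/2$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one the middle thirds of the empty intervals have total length at least $cn^{-1/4}$.

A union bound over binomial tails shows that, with probability tending to one, every interval $[kt,(k+1)t)$, $k\in\mathbb Z$, contains at most $C\log n$ observations. On the middle thirds just selected, Lemma 1 and (A2) then give
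$$\sup_a\hat f_{a,h}\le\tfrac32\hat f_h\le C(t/h)e^{-ct/h}\to0,$$
uniformly in $h\le H/n$. Since $f\ge c$ on $J$, the claim follows. □

**Proof of Proposition 1**

The values $\hat f_{a,h}(x)$ form a compact interval, and the selected value is the projection of $\tilde f(x)$ onto it. If the interval contains $f(x)$, projection does not increase the error. Otherwise the projection is either the endpoint nearest to $f(x)$, or lies between $\tilde f(x)$ and $f(x)$. In all cases the error is at most $\max\{\Delta_h(x),|\tilde f(x)-f(x)|\}$. □

**Proof of Theorem 1 and Theorem 2(ii), (iii)**

For Theorem 1 we may take $\beta=4$. Lemma 3 applies in each case. Take $\varepsilon$ from Lemma 4 with $\kappa=1$. Lemma 5 handles $h\le(\varepsilon n)^{-1}$.

For $n^{-1/11}\le h\le h_0$, Lemma 1 and $\|F_n-F\|_\infty=O_p(n^{-1/2})$ give $\sup_{a,x}|N_{a,h}(x)|=o_p(h^4)$, uniformly in $h$. Since $\Delta_h\ge e_h-\sup_a|N_{a,h}|$, inequality (6) and the Cauchy–Schwarz inequality yield
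$$\mathcal E_n(h)\ge ch^8\ge cn^{-8/11}$$
for all these $h$, with probability tending to one. For the Laplace kernel, the last assertion of Lemma 3 gives $\inf_{h\ge h_0}\mathcal E_n(h)\ge c$ in the same way.

It remains to consider $(\varepsilon n)^{-1}\le h\le n^{-1/11}$. By (4), $e_h\le C_1h^\beta$ for some constant $C_1$. Put $\omega=e_h1_J/(C_1h^\beta)$. Then $0\le\omega\le1$, and $\int\omega\ge ch^{4-\beta}$ by (6). Wherever $\omega>0$ and $\bar N_h\le-\lambda$, every scale underestimates $f$ by at least $e_h+\lambda$. At such points
$$\Delta_h^2\ge e_h\lambda+\lambda^2\ge\omega\,(C_1h^\beta\lambda+\lambda^2). \tag{10}$$

Suppose $\beta>3$. By (9), outside an event of probability at most $\exp(-cn^{(\beta-3)/11})$,
$$\int_J\Delta_h^2\ge c\big(h^{7/2}n^{-1/2}+h^{3-\beta}n^{-1}\big)\ge c\,r_n^{\beta+4}.$$
The last step uses the first term when $h\ge r_n$ and the second when $h\le r_n$.

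Apply this bound on a grid of bandwidths with mesh $n^{-4}$ and take a union bound. By Lemma 1, $|\Delta_h-\Delta_{h'}|\le Cn^2|h-h'|$ in the present range. As $J$ is bounded, the lower bound extends from the grid to all $h$ in the range. This proves Theorems 1 and 2(ii).

If $\beta=3$, take expectations in (10) and use (8). This gives $\mathrm E\,\mathcal E_n(h)\ge c\lambda^2h=c/n$ in the middle range. The other ranges were covered above, so Theorem 2(iii) follows. □

**Proof of Theorem 2(i)**

Write $r=r_n$. Since $g'$ is Hölder continuous of order $\beta-3$ and $g'(y_p)=p$, we can select at least $cr^{3-\beta}$ of the points $y_p$ at mutual distances at least $2r$. Let $S_n$ be the union of their $r$-neighbourhoods. For large $n$, $S_n\subset J$ and $|S_n|\ge cr^{4-\beta}$.

By (2) and (5), $\psi_x(b)\ge-Cr^{\beta-2}$ for all $x\in S_n$ and all $b$. Use (3) and (4) for $a\ge2$, and (4) alone for $a\le2$. For $h\le\Gamma r$ they give
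$$\sup_aB_{a,h}(x)\le Cr^\beta\le\kappa_0\lambda,\qquad x\in S_n,$$
where $\kappa_0$ is a constant and we used $\lambda\ge\Gamma^{-1/2}r^\beta$.

Apply Lemma 4 with $\kappa=\kappa_0+1$ and $\omega=1_{S_n}$. For each $(\varepsilon n)^{-1}\le h\le\Gamma r$, outside an event of probability at most $\exp(-cr^{3-\beta})$,
$$\int_J\Delta_h^2\ge\pi_0\lambda^2|S_n|\ge cr^{\beta+4}.$$
The same grid argument and Lemma 5 complete the proof. □

**Proof of Proposition 2**

By Lemma 3, the integrated squared bias is at least $c\min(h,h_0)^8$. By Lemma 1, $\|W_a\|_2\ge\|K\|_2$, and the functions $W_a$ have the common envelope $\Lambda\in L_1\cap L_2$. Since $f\ge c$ near $\bar J$, for all sufficiently small $h$ and all $x\in J$,
$$\operatorname{Var}\hat f_{a,h}(x)\ge\frac1{nh}\int W_a(u)^2f(x+hu)\,du-\frac Cn\ge\frac c{nh},$$
uniformly in $a$. For such $h$ the MISE is at least $c\{h^8+(nh)^{-1}\}\ge cn^{-8/9}$. For larger $h$ the bias alone suffices. □

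**Proof of Theorem 3**

*Step 1: the density.* Self-similarity gives, for every interval $I$ and $0<t\le|I|$,
$$\nu(I)\le C|I|^\alpha,\qquad |\{x\in I:d(x)\le t\}|\le C|I|^\alpha t^{1-\alpha}. \tag{11}$$
Both bounds are immediate when $\alpha=0$. On $[-3,3]$ we have $d\le1/2$.

If $2^{-k}\le|I|$, the layer $2^{-k-1}<d\le2^{-k}$ contributes at most $C|I|^\alpha k^{-2}$ to $\int_Iw$. The set where $d>|I|/2$ contributes at most $C|I|^\alpha$. Thus $w$ is integrable and $|\sigma|(I)\le C|I|^\alpha$.

The measure $\sigma$ is symmetric and has total mass zero. So $\chi$ is even, vanishes outside $[-1,1]$, and satisfies $\chi''=\sigma$. Its derivative is $\alpha$-Hölder, or bounded when $\alpha=0$.

For $0\le x\le1/4$, the choice of $w$ gives
$$\chi(x)\ge\frac12\int_{3/4}^1w-\frac14\int_0^1w>0 .$$
For $1/4<x<1$ we have $\chi(x)=\int_x^1(y-x)w(y)\,dy$. Moreover, for any $x\in[-1,1]\setminus E$,
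$$w(y)\ge c\,d(x)^{\alpha-1}\ell(x)^{-2}\qquad\text{when }|y-x|\le d(x)/2 .$$
It follows that $\chi\ge c\,d^{1+\alpha}\ell^{-2}$ on $[-1,1]\setminus E$.

Hence $f=f_\beta$ is a symmetric density with support $[-3,3]$, and
$$g(x)\ \propto\ \chi(x+2)-2\chi(x)+\chi(x-2).$$
In particular $f\in\Sigma(\beta)$. At most one of these three terms is nonzero at any point.

*Step 2: biases of both signs.* Fix $x\in[-3,3]\setminus E$, and write $d=d(x)$ and $\ell=\ell(x)$. Suppose $g(x)>0$. The case $g(x)<0$ is identical with all signs reversed. Step 1 gives
$$\psi_x(\infty)\le-cd^{1+\alpha}\ell^{-2},\qquad D(x,z)\ge cd^{\alpha-1}\ell^{-2}z^2\quad\text{for }|z|\le d/2 .$$
Let $b=\theta d/\ell$, where $\theta>0$ is a small constant. Split the integral (2) at $u=d/(2b)$. On the outer part, use (4) and the exponential decay of $M$. We get
$$\psi_x(b)\ge d^{1+\alpha}\{c\theta^2\ell^{-4}-C\theta^5\ell^{-5}\}\ge c'd^{1+\alpha}\ell^{-4},$$
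once $\theta$ is fixed small enough, independently of $x$.

Now take $h=r_n$, so that $\lambda=h^\beta$, and let $t_n=h(\log n)^5$. If $d\ge t_n$, then $\ell\le\log n$ and $b>2h$ for large $n$. Since $|\psi_x(h)|\le Ch^{1+\alpha}$, formula (3) gives
$$B_{b/h,h}(x)\le-c\lambda\log n,\qquad B_{\infty,h}(x)\ge c\lambda\log n .$$

*Step 3: the risk.* At either of these two scales, $N_{a,h}(x)$ has variance at most $C\lambda^2$ and is a sum of independent terms bounded by $C\lambda^2$. By Bernstein's inequality, the two estimation errors have opposite signs except with probability at most $C\exp\{-c(\log n)^2\}$. When they do, continuity in $a$ gives $\Delta_h(x)=0$. In any case $\Delta_h\le C/h$. The points of $[-3,3]$ with $d\ge t_n$ therefore contribute $O(1/n)$ to $\mathrm E\,\mathcal E_n(h)$.

At points outside $[-3,3]$ with $d\ge t_n$, we have $\Delta_h\le\hat f_h\le Ch^{-1}e^{-cd/h}$. These points also contribute $O(1/n)$.

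Finally, by (11), the set $\{d<t_n\}$ has measure at most $Ct_n^{1-\alpha}$. On this set, (4) gives
$$\mathrm E\Delta_h^2\le\mathrm E(\hat f_{2,h}-f)^2\le Ch^{2\beta}.$$
Its contribution is at most $Ch^{2\beta+1-\alpha}(\log n)^5=Ch^{\beta+4}(\log n)^5$. Since $\rho(\beta)\le1$, the theorem follows. □
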